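# Sharp Horizon-Free Sampling Exponents for the First Input in Smooth, Strongly Convex Stochastic MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurately the first input of a stochastic MPC problem can be computed from $N$ independent scenarios, in the worst case over all horizons and all trees with $n$ scenarios. The scenario costs are smooth and strongly convex with condition number $\kappa>1$, and the only constraints are convex sets for the inputs. Let $\alpha=2\sqrt\kappa/(1+\kappa)$. Put $\gamma=\alpha$ if the cost gradients are bounded at the origin, and $\gamma=(1+\alpha)/2$ if they are bounded on the feasible set. For $C_\kappa\log^2N\le n\le N$, and up to logarithmic factors, the minimax error is $(n/N)^\gamma$ when the probabilities are known and the costs are revealed by sampling. It is $(n/N)^{\min\{\gamma,1/2\}}$ when the probabilities are unknown. For $\kappa>7+4\sqrt3$, no estimator attains the Monte Carlo rate uniformly in the horizon, even on unconstrained linear-quadratic problems. These rates follow from a stability theorem: uniformly over trees, the first input is Hölder continuous in total variation, and the best exponent is exactly $\gamma$.**

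## I. Introduction

A stochastic Model Predictive Controller optimizes a policy over a tree of scenarios, applies the input at the root, and discards the rest. Since trees grow quickly with the horizon, one would like to find that input by looking only at sampled scenarios.

Themelis, Villa, Patrinos and Bemporad [1] proposed to do this with a scaled version of SAGA [2], drawing each scenario with its own probability. They gave three reasons for this choice. Little effort is spent on unlikely outcomes. The first input is updated by every sample, so one may stop once it is accurate. Finally, the probabilities can be estimated from the samples if they are not known.

All three reasons depend on a question that [1] leaves open: *how much can unlikely scenarios move the first input?* If there is one decision stage and the gradients are bounded, scenarios of total probability $\delta$ move it by $O(\delta)$. On a deep tree, strong convexity gives $O(\sqrt\delta)$, the same bound as for the whole policy. If gradients are bounded only at the origin, that argument gives no rate.

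We find the exact answer, uniformly in the tree, the horizon and the dimension. Let $\kappa$ be the condition number of the scenario costs, and let

$$\alpha=\frac{2\sqrt\kappa}{1+\kappa}.\tag{1}$$

The largest possible effect is of order $\delta^\gamma$, with $\gamma$ as in the table below. The last two columns give the resulting minimax errors for $N$ samples from a tree with $n$ scenarios. They hold up to logarithmic factors, for $C_\kappa\log^2N\le n\le N$.

| Gradients bounded | $\gamma$ | Known probabilities, sampled costs | Unknown probabilities |
|---|---|---|---|
| at the origin | $\alpha$ | $(n/N)^{\alpha}$ | $(n/N)^{\min\{\alpha,1/2\}}$ |
| on the feasible set | $(1+\alpha)/2$ | $(n/N)^{(1+\alpha)/2}$ | $(n/N)^{1/2}$ |

The second row corresponds to the bounded input sets of [1]. There, with known probabilities, the first input can be found polynomially faster than the policy, whose error is of order at least $\sqrt{n/N}$. This polynomial advantage disappears when the probabilities must be estimated.

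In the first row the exponent tends to zero as $\kappa$ grows, and it falls below $1/2$ for $\kappa>7+4\sqrt3\approx13.9$. The Monte Carlo rate then fails already for linear-quadratic problems with one input, two states, no constraints, and $O(\log^2N)$ stages and scenarios.

In §II we review related work, and in §III we state the problem. In §IV we prove an error bound for the first input and deduce the stability theorem. In §V we construct trees that attain these bounds. In §VI we derive the sampling rates and give an aggregated gradient method with the optimal exponent for known probabilities. We close in §VII with the limits of the results.

## II. Stability and sampling in stochastic programs

### A. Earlier results

Lipschitz and Hölder estimates for solutions of static and two-stage programs are classical [3], [4]. For multistage programs, optimal values have been controlled through filtration distances [5] and the nested distance [6]. For linear-quadratic stochastic MPC, [7] proves that sensitivities decay in time in a probability-weighted mean square norm. We know of no earlier determination of the horizon-free Hölder exponent of the first decision.

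The stochastic approximation schemes of [8], [9] avoid building the tree, but they draw conditional samples at nodes of their choice. Here, as in [1], every sample starts at the root. A close result in this model is [10]. It shows that, for optimal stopping at fixed horizon and accuracy, bounding the optimal value takes a logarithmic factor fewer trajectories than learning a policy. The effects studied below are polynomial and arise when the horizon is allowed to grow.

### B. Tools

We weight the optimality conditions by functions of a running sum of squares. This device is classical in martingale theory [11]. The number (1) is the cosine of the largest angle by which a positive definite matrix of condition number $\kappa$ can turn a vector [12]. A comparison of angles like ours underlies $L^p$-dissipativity criteria [13], and Proposition IV.3 is an analogue on trees of the higher integrability theorems of Meyers [14] and Astala [15].

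The example in §V exploits the known fact that a discounted optimal controller need not be stabilizing [16]. The factor $n$ in the lower bounds comes from the moment matching method for nonsmooth functionals [17], [18]. In particular, the last step of the proof of Theorem VI.1 is an adaptation of that method.

## III. Problem formulation

### A. Scenario tree

Consider a finite tree with root $\bullet$ and all leaves at stage $T$. The leaves $i=1,\dots,n$ are the *scenarios*, with probabilities $p_i$. A feasible *policy* $u$ assigns an input $u_\nu\in\mathcal U_t\subseteq\mathbb R^m$ to each node $\nu$ of stage $t<T$. We write $u_{[i]}\in\mathbb R^{Tm}$ for the inputs along scenario $i$. The problem is to minimize, over feasible policies,

$$F_p(u)=\sum_{i=1}^n p_i f_i(u_{[i]}).\tag{2}$$

In MPC, $f_i$ is the sum of the stage costs after the states are eliminated through the dynamics $x_t=\mathbf A_tx_{t-1}+\mathbf B_tu_{t-1}$. Our upper bounds do not need this structure.

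**Assumption 1.** *Each $f_i$ is $1$-strongly convex on $\mathbb R^{Tm}$ with $\kappa$-Lipschitz gradient, where $\kappa>1$. Each $\mathcal U_t$ is closed, convex and contains $0$.*

**Assumption 2.** *One of the following holds for all $i$, and defines $\gamma$.*

*(a) $\|\nabla f_i(0)\|\le1$. Then $\gamma=\alpha$.*

*(b) $\|\nabla f_i\|\le1$ on $\mathcal U_0\times\dots\times\mathcal U_{T-1}$. Then $\gamma=(1+\alpha)/2$.*

Case (b) implies the condition in case (a). A strong convexity modulus $\mu$ and a gradient bound $G$ reduce to these normalizations by scaling, which multiplies the stability and sampling bounds by $G/\mu$.

Nodes of probability zero are deleted. Problem (2) then has a unique solution $u^\star=u^\star(p)$, and $u^\star_\bullet$ is the *first input*. The solution is unchanged when $p$ is multiplied by a positive number, so we also allow unnormalized weights.

### B. Notation

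The letters $c,C$ denote positive constants that depend only on $\kappa$, and $\asymp$ denotes equality up to such constants. We put

$$\beta=\frac{\kappa-1}{\kappa+1},\qquad r=\frac2{1+\alpha},\qquad q=\frac2{1-\alpha},\qquad K=\frac4{(\kappa+1)\alpha^2\beta}=\frac{(\kappa+1)^2}{\kappa(\kappa-1)}.$$

Then $1<r<2<q$, $K>1$, and

$$\alpha^2+\beta^2=1,\qquad \frac{4(r-1)}{r^2}=\frac{4(q-1)}{q^2}=\beta^2.\tag{3}$$

A *residual* of a feasible policy $u$ is a family $\rho=(\rho_i)$ in $\mathbb R^{Tm}$ such that $u$ solves (2) with the costs $f_i-\langle\rho_i,\cdot\rangle$. For instance, $\rho_i=\nabla f_i(u_{[i]})$ is always a residual. In §IV, $\mathbb E$ and $\mathbb P$ refer to a scenario $i$ drawn from $p$, and $\|\rho\|_s=(\mathbb E\|\rho_i\|^s)^{1/s}$.

## IV. Error bounds for the first input

### A. A weighted inequality

Let $\rho$ be a residual of $u$, and let $d=u-u^\star$. Along the random scenario write $d_{[i]}=(d_0,\dots,d_{T-1})$ and

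$$D=\|d_{[i]}\|,\qquad w=\nabla f_i(u_{[i]})-\nabla f_i(u^\star_{[i]}).$$

The feasible set is a product over the nodes, so the optimality conditions hold node by node. Adding those of $u$ and $u^\star$ at a node $\nu$ of stage $t$ gives

$$\big\langle\mathbb E[w_t-\rho_{i,t}\mid\nu],\,d_\nu\big\rangle\le0.\tag{4}$$

Assumption 1 implies $\|w\|^2+\kappa D^2\le(\kappa+1)\langle w,d_{[i]}\rangle$, see [19, Thm. 2.1.12]. Equivalently,

$$\big\|w-\tfrac{\kappa+1}2d_{[i]}\big\|\le\tfrac{\kappa+1}2\,\beta D.\tag{5}$$

**Lemma IV.1.** *Let Assumption 1 hold. For a nonnegative, locally square integrable $\varphi$ on $[0,\infty)$, define*

$$I_1=\int_0^{D^2}\varphi,\qquad I_2=\Big(\int_0^{D^2}\varphi^2\Big)^{1/2}.$$

*Then*

$$\tfrac{\kappa+1}2\,\mathbb E\big[I_1-\beta DI_2\big]\le\mathbb E\big[\|\rho_i\|\,I_2\big].\tag{6}$$

*Proof.* Let $X_t=\sum_{k\le t}\|d_k\|^2$ and $X_{-1}=0$. Let $\phi_t$ be the mean of $\varphi$ on $[X_{t-1},X_t]$, or $0$ if this interval is a point. Set $v=(\phi_td_t)_{t<T}$.

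The number $\phi_t$ is nonnegative and depends only on the node reached at stage $t$. Hence (4) gives $\mathbb E\langle w,v\rangle\le\mathbb E\langle\rho_i,v\rangle$.

On every scenario $\langle d_{[i]},v\rangle=I_1$, and $\|v\|\le I_2$ by Jensen's inequality on each interval. By (5), $\langle w,v\rangle\ge\frac{\kappa+1}2(I_1-\beta DI_2)$. The claim follows. □

The choice $\varphi=1$, together with Cauchy–Schwarz, gives the usual estimate

$$\mathbb E D^2\le\mathbb E\big[\|\rho_i\|D\big]\le\|\rho\|_2^2.\tag{7}$$

For $\varphi(x)=x^{s/2-1}$, the quantity $I_1-\beta DI_2$ is a positive multiple of $D^s$ exactly when $r<s<q$, and it vanishes at the endpoints. We reach both endpoints by making $\varphi$ constant on part of its domain. Each time we use

$$x-\sqrt{x^2-y}\ge\frac y{2x}\qquad(x>0,\ 0\le y\le x^2).\tag{8}$$

### B. A stopping criterion

**Theorem IV.2.** *Under Assumption 1, every feasible policy $u$ with residual $\rho$ satisfies*

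$$\|u_\bullet-u^\star_\bullet\|\le K\,\|\rho\|_1^{\alpha}\,\|\rho\|_2^{1-\alpha}.\tag{9}$$

*Proof.* Let $\lambda=\|d_\bullet\|$, which we may assume positive. All scenarios contain the root, so $D\ge\lambda$. Take $\varphi(x)=\lambda^{r-2}$ for $x\le\lambda^2$, and $\varphi(x)=\frac r2x^{r/2-1}$ otherwise. By (3),

$$I_1=D^r,\qquad\beta^2I_2^2=D^{2r-2}-\alpha^2\lambda^{2r-2}.$$

Since $r<2$, inequality (8) gives

$$I_1-\beta DI_2\ge\tfrac{\alpha^2}2\lambda^{2r-2}D^{2-r}\ge\tfrac{\alpha^2}2\lambda^r.$$

Also $I_2\le D^{r-1}/\beta$. Applying (6), Hölder's inequality and (7) in turn,

$$\lambda^r\le K\,\mathbb E\big[\|\rho_i\|D^{r-1}\big]\le K\|\rho\|_1^{2-r}\big(\mathbb E[\|\rho_i\|D]\big)^{r-1}\le K\|\rho\|_1^{2-r}\|\rho\|_2^{2r-2}.$$

Take $r$-th roots, and note that $(2-r)/r=\alpha$ and $K^{1/r}\le K$. □

Bound (9) is suited to methods that store a table of gradients $g_i$. At a node $\nu$ of stage $t$, let $\bar g_\nu$ be the shortest vector in $\mathbb E[g_{i,t}\mid\nu]+N_{\mathcal U_t}(u_\nu)$, where $N_{\mathcal U_t}$ is the normal cone. Then $\rho_i=\nabla f_i(u_{[i]})-g_i+\bar g_{[i]}$ is a residual. Both norms in (9) are therefore obtained from averages over scenarios, at the cost of one gradient per term.

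### C. Tails of the optimal policy

**Proposition IV.3.** *Under Assumptions 1 and 2(a), every set $S$ of scenarios satisfies*

$$\mathbb E\big[\|\nabla f_i(u^\star_{[i]})\|^2\,\mathbf 1_S\big]\le C\,\mathbb P(S)^\alpha.$$

*Proof.* The policy $u=0$ has the residual $\rho_i=\nabla f_i(0)$, with $\|\rho_i\|\le1$. For this policy $D=\|u^\star_{[i]}\|$. Given $\lambda>0$, take $\varphi(x)=\frac q2x^{q/2-1}$ for $x\le\lambda^2$, and $\varphi(x)=\lambda^{q-2}$ otherwise.

If $D\le\lambda$, then $I_1=D^q$ and $\beta I_2=D^{q-1}$. If $D>\lambda$, then

$$I_1=\lambda^{q-2}D^2,\qquad\beta^2I_2^2=\lambda^{2q-4}\big(D^2-\alpha^2(D^2-\lambda^2)\big).$$

In both cases $\beta I_2\le D^{q-1}$ and, by (8), $I_1-\beta DI_2\ge\frac{\alpha^2}2\lambda^{q-2}(D^2-\lambda^2)_+$. Let $A=\mathbb ED^{q-1}$, which is finite because the tree is finite. Then (6) gives

$$\mathbb E(D^2-\lambda^2)_+\le KA\,\lambda^{2-q}\qquad\text{for all }\lambda>0.\tag{10}$$

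Taking $\lambda=x/2$ yields $\mathbb P(D\ge x)\le CAx^{-q}$. Hence

$$A\le\int_0^\infty(q-1)x^{q-2}\min\{1,CAx^{-q}\}\,dx=q\,(CA)^{1-1/q},$$

so $A$ is bounded in terms of $\kappa$ alone.

Now (10) gives $\mathbb E[D^2\mathbf 1_S]\le\lambda^2\mathbb P(S)+C\lambda^{2-q}$. Choose $\lambda=\mathbb P(S)^{-1/q}$. The claim follows from $1-2/q=\alpha$ and $\|\nabla f_i(u^\star_{[i]})\|\le1+\kappa D$. □

### D. Changing the probabilities

For probability vectors $p,p'$ on the same tree, let $\mathsf{tv}=\frac12\sum_i|p_i-p'_i|$ and $\mathsf h^2=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. Their supports may differ.

**Theorem IV.4.** *Under Assumptions 1 and 2, for every tree, horizon and input dimension,*

$$\|u^\star_\bullet(p)-u^\star_\bullet(p')\|\le C\,\mathsf{tv}^{\gamma}.\tag{11}$$

*The same distance is at most $C\mathsf h^{\min\{2\gamma,1\}}$ if $\gamma\ne\frac12$, and at most $C\mathsf h\log(4/\mathsf h)$ if $\gamma=\frac12$.*

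*Proof.* For $s\ge0$ define the weights $p^s=\max\{p,\mathrm e^{-s}p'\}$, whose total mass lies in $[1,2]$. Let

$$S_s=\{i:\mathrm e^{-s}p'_i>p_i\},\qquad\delta(s)=p^s(S_s)=\mathrm e^{-s}p'(S_s).$$

The function $\delta$ is nonincreasing.

*One step.* Fix $0<\eta\le\frac12$. We have $\mathrm e^{-\eta}p^s\le p^{s+\eta}\le p^s$, and $p^{s+\eta}=p^s$ outside $S_s$. For the weights $p^{s+\eta}$, the policy $u=u^\star(p^s)$ has the residual

$$\rho_i=\big(1-p^s_i/p^{s+\eta}_i\big)\nabla f_i(u_{[i]}),\qquad\|\rho_i\|\le2\eta\,\|\nabla f_i(u_{[i]})\|\,\mathbf 1_{S_s}(i).$$

After normalization, $p^{s+\eta}$ is at most twice $p^s$. So $\|\rho\|_2\le C\eta\,\delta(s)^{\alpha/2}$ in case (a), by Proposition IV.3, and $\|\rho\|_2\le C\eta\,\delta(s)^{1/2}$ in case (b). In both cases $\|\rho\|_1\le\delta(s)^{1/2}\|\rho\|_2$. Theorem IV.2 gives

$$\|u^\star_\bullet(p^s)-u^\star_\bullet(p^{s+\eta})\|\le C\eta\,\delta(s)^\gamma.\tag{12}$$

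*The limit $s\to\infty$.* Let $\bar u$ be $u^\star(p)$, extended by zero to the deleted nodes. By optimality of $u^\star(p^s)$,

$$F_p(u^\star(p^s))-F_p(\bar u)\le\sum_i(p_i^s-p_i)\big(f_i(\bar u_{[i]})-\inf f_i\big)\longrightarrow0.$$

The left side is at least $\frac12\|u^\star_\bullet(p^s)-u^\star_\bullet(p)\|^2$, so the first inputs converge.

*Summation.* Summing (12) over $s=0,\eta,2\eta,\dots$ and letting $\eta\to0$, we obtain

$$\|u^\star_\bullet(p^0)-u^\star_\bullet(p)\|\le C\int_0^\infty\delta(s)^\gamma ds.$$

On $S_s$ we have $p'_i-p_i\ge(\mathrm e^s-1)p_i^s$ and $\sqrt{p'_i}-\sqrt{p_i}\ge(\mathrm e^{s/2}-1)\sqrt{p^s_i}$. Therefore

$$\delta(s)\le\min\Big\{1,\ \frac{\mathsf{tv}}{\mathrm e^s-1},\ \frac{\mathsf h^2}{(\mathrm e^{s/2}-1)^2}\Big\}.$$

Since $0<\gamma<1$, the second entry bounds the integral by $C\,\mathsf{tv}^\gamma$. Using the first entry for $s\le\mathsf h$ and the third for $s>\mathsf h$ gives the stated bounds in $\mathsf h$. Finally, $p^0$ is symmetric in $p$ and $p'$, so the same bounds hold for $\|u^\star_\bullet(p^0)-u^\star_\bullet(p')\|$. □

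## V. Worst-case trees

We now build a linear-quadratic problem whose optimal inputs grow, along an increasingly unlikely path, as fast as Proposition IV.3 permits. All inputs are scalar.

### A. Construction

Fix $a\in[\frac{1+\alpha}2,1)$, and put

$$b=\frac{a-\alpha}{1-\alpha a}\in(0,a),\qquad\theta=ab,\qquad q_a=\frac{\log\theta}{\log a}>2.$$

The function $a\mapsto q_a$ extends analytically to $a=1$, with value $1+\frac{1+\alpha}{1-\alpha}=q$. Thus

$$2+c\le q_a\le C,\qquad|q_a-q|\le C(1-a).\tag{13}$$

Let $l$ be the least integer with $(b/a)^{l/2}\le1/(8\kappa)$. Since $b/a=a^{q_a-2}$, we have $a^l\asymp\theta^l\asymp1$. Choose an integer $J\ge l$, and set

$$T=J+1,\qquad\delta=\theta^J,\qquad t_*=J-l.$$

Consider the unit vectors $\mathbf a=\sqrt{1-a^2}\,(a^k)_{k\ge0}$ and $\mathbf b=\sqrt{1-b^2}\,(b^k)_{k\ge0}$ of $\ell^2$. Because $(a-b)/(1-ab)=\alpha$, their inner product is $\sqrt{1-\alpha^2}=\beta$. Let

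$$h=\frac{\mathbf a-\mathbf b}{\|\mathbf a-\mathbf b\|},\qquad\mathbf H=\mathbf I+(\kappa-1)hh^\top.$$

Then

$$\mathbf H\mathbf a=\tfrac{\kappa+1}2(\mathbf a-\beta\mathbf b),\qquad\langle\mathbf b,\mathbf H\mathbf a\rangle=0.\tag{14}$$

The tree has a *spine*, a path with nodes at stages $0,\dots,J-1$ and inputs $u=(u_0,\dots,u_{J-1})$. Define by concatenation

$$U^t=(u_t,u_{t-1},\dots,u_1,\,u_0\mathbf a)\in\ell^2,\qquad y(u)=\langle\mathbf a,U^{t_*}\rangle.$$

Note that $\|U^t\|=\|(u_0,\dots,u_t)\|$.

Each scenario cost is the sum of three terms: half the squared norm of the scenario's inputs, the linear term $-u_0/(1+\delta)$, and a terminal cost. There are three kinds of scenarios, with total weight $1+\delta$.

1. For each $j=0,\dots,J-1$, one scenario leaves the spine after node $j$. Its weight is $(1-\theta)\theta^j$ and its terminal cost is $\frac{\kappa-1}2\langle h,U^j\rangle^2$.
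2. One further scenario follows the whole spine. Its weight is $\delta$ and its terminal cost is zero.
3. After node $t_*$, $M$ *rare branches* leave the spine, each of weight $\delta/M$. A rare branch splits only at the last transition, into leaves that carry a sign $\sigma=\pm1$. If $v$ is the last input of the branch, the terminal cost is $\frac\omega2(v-\sigma y(u))^2$, where $\omega=\frac{\kappa-1}2$.

All Hessians have spectrum in $[1,\kappa]$, and Assumption 2(a) holds. Off the spine, every optimal input other than the $v$'s is zero.

This is an MPC problem with two states. Along the spine, $x_{t+1}=(\langle\mathbf a,U^t\rangle,\langle\mathbf b,U^t\rangle)$ obeys

$$x_1=(1,\beta)\,u_0,\qquad x_{t+1}=\operatorname{diag}(a,b)\,x_t+\big(\sqrt{1-a^2},\sqrt{1-b^2}\big)\,u_t.$$

Off the spine the state is held constant. The last transition is a linear map that turns the terminal cost into $\frac12\|x_T\|^2$. No other state is penalized.

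### B. Amplification along the spine

Leaving out the terminal costs of the rare branches, the spine inputs enter the weighted objective through $\frac12\mathcal A(u,u)-u_0$, where

$$\mathcal A(u,w)=\sum_{j<J}(1-\theta)\theta^j\langle\mathbf HU^j,W^j\rangle+\delta\langle u,w\rangle+\delta\langle U^{t_*},W^{t_*}\rangle.$$

Here $W^j$ is formed from $w$ as $U^j$ is from $u$. Define $\zeta,\xi\in\mathbb R^J$ by

$$\mathcal A(\zeta,w)=w_0,\qquad\mathcal A(\xi,w)=\delta\,y(w)\qquad\text{for all }w,$$

and put $Y=y(\zeta)$ and $\chi=y(\xi)$.

**Lemma V.1.** *We have $Y\asymp\delta^{-1/q_a}$ and $\|\zeta\|\le CY$. Moreover $\xi_0=\delta Y$, $\|\xi\|\le1$ and $0\le\chi\le1$.*

*Proof.* By symmetry, $\xi_0=\mathcal A(\zeta,\xi)=\delta Y$. The other claims about $\xi$ follow from $\delta\|\xi\|^2\le\mathcal A(\xi,\xi)=\delta\chi\le\delta\|\xi\|$.

Write $\|w\|_{\mathcal A}^2=\mathcal A(w,w)$. This is at least $\sum_t\theta^tw_t^2$, so

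$$\|w\|\le\delta^{-1/2}\|w\|_{\mathcal A},\qquad|y(w)|\le\theta^{-t_*/2}\|w\|_{\mathcal A}.\tag{15}$$

Let $z_0=1$ and $z_t=\sqrt{1-a^2}\,a^{-t}$ for $t\ge1$, so that $Z^j=a^{-j}\mathbf a$ for all $j$. Extend $w\in\mathbb R^J$ by zeros, and consider

$$\sum_{j\ge0}(1-\theta)\theta^j\langle\mathbf HZ^j,W^j\rangle=(1-\theta)\sum_{j\ge0}b^j\langle\mathbf H\mathbf a,W^j\rangle.$$

For $t\ge1$, the coefficient of $w_t$ is a multiple of $\langle\mathbf b,\mathbf H\mathbf a\rangle=0$. By (14), the coefficient of $w_0$ is

$$g=(1-\theta)\tfrac{\kappa+1}2\sum_{j\ge0}b^j(a^j-\beta^2b^j)=\tfrac{\kappa+1}2\Big(1-\beta^2\frac{1-ab}{1-b^2}\Big).$$

Since $b<a$, we have $1\le\frac{\kappa+1}2\alpha^2\le g\le\kappa$.

Now restrict $z$ to the spine, where $\|z\|\le a^{-J}$. The computation above gives

$$\mathcal A(z-g\zeta,w)=\delta\langle z,w\rangle+\delta\langle Z^{t_*},W^{t_*}\rangle-(1-\theta)\sum_{j\ge J}b^j\langle\mathbf H\mathbf a,W^j\rangle.$$

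We have $1-\theta\le2(1-b)$ and $b^J=\delta a^{-J}$. So the right side is at most $4\kappa\delta a^{-J}\|w\|$ in absolute value. Taking $w=z-g\zeta$ and using (15),

$$\|z-g\zeta\|_{\mathcal A}\le4\kappa\sqrt\delta\,a^{-J}=4\kappa(b/a)^{J/2}.$$

Since $y(z)=a^{-t_*}$, a second use of (15) gives

$$|a^{-t_*}-gY|\le4\kappa\,a^{-t_*}(b/a)^{l/2}\le\tfrac12a^{-t_*},\qquad\|\zeta\|\le(1+4\kappa)a^{-J}.$$

It remains to note that $a^{-t_*}\asymp a^{-J}=\delta^{-1/q_a}$. □

### C. The first input

Impose $\mathcal U_{T-1}=[0,\infty)$, and let $\bar\sigma_j$ be the conditional mean of the sign on rare branch $j$. For $y\ge0$, the optimal last input on that branch is $v_j=\frac\omega{1+\omega}(\bar\sigma_j)_+\,y$. After these inputs are eliminated, the rare branches add $\delta\tau y^2/2$ to the objective, where

$$\tau=\omega-\frac{\omega^2}{1+\omega}Q\in[0,\omega],\qquad Q=\frac1M\sum_{j=1}^M(\bar\sigma_j)_+^2.$$

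The point $u=\zeta-\tau y\,\xi$, with $y=Y/(1+\tau\chi)>0$, is stationary for the resulting convex problem. It is therefore the solution, and

$$u^\star_\bullet=\zeta_0-\delta Y^2\frac\tau{1+\tau\chi}.\tag{16}$$

Thus $u^\star_\bullet$ is an increasing function of $Q$ with slope $\asymp\delta Y^2$. If all $\bar\sigma_j\ge0$, the constraint can be removed without changing the solution.

To obtain Assumption 2(b), multiply the linear term by $c_0/Y$, which scales the solution by the same factor. Whatever the $\bar\sigma_j$, the solution then lies in the boxes

$$|u_t|\le c_0\big(|\zeta_t|/Y+\omega|\xi_t|\big)\quad(t<J),\qquad0\le v\le c_0.$$

We take these as the sets $\mathcal U_t$. By Lemma V.1 their product lies in a ball of radius $Cc_0$, so Assumption 2(b) holds for a small $c_0=c_0(\kappa)$. The slope is now $\asymp\delta Y$. In summary,

$$\frac{du^\star_\bullet}{dQ}\asymp\delta^{\gamma_a},\qquad\gamma_a=\begin{cases}1-2/q_a&\text{in case (a),}\\1-1/q_a&\text{in case (b).}\end{cases}\tag{17}$$

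By (13), $|\gamma_a-\gamma|\le C(1-a)$.

Given $\delta_0\le c$, choose $a=1-1/\log(1/\delta_0)$ and the least $J$ with $\theta^J\le\delta_0$. If $c$ is small, then $a$ is admissible and $J\ge l$, because $\theta^l\asymp1$. With this choice,

$$\delta\asymp\delta_0,\qquad J\le C\log^2(1/\delta_0),\qquad Y\asymp\delta_0^{-1/q},\qquad\frac{du^\star_\bullet}{dQ}\asymp\delta_0^\gamma.\tag{18}$$

**Theorem V.2.** *Fix $\kappa>1$ and either case of Assumption 2.*

*(i) For every $\delta_0\in(0,c]$ there are a linear-quadratic problem satisfying Assumptions 1 and 2, and two probability vectors with $\mathsf{tv}\le\delta_0$, whose first inputs differ by at least $c\delta_0^\gamma$. The problem has one input, two states, and at most $C\log^2(1/\delta_0)$ stages and scenarios. It is unconstrained in case (a) and box constrained in case (b).*

*(ii) If (11) holds on all trees of horizon $T$ with a fixed exponent $\gamma'>\gamma$ and a constant $C_T$, then $C_T$ grows at least exponentially in $T$.*

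*(iii) The exponent $\alpha$ in (9) cannot be increased, whatever constant depending only on $\kappa$ replaces $K$.*

*Proof.* Take one rare branch with two leaves of opposite signs, and compare $\bar\sigma_1=0$ with $\bar\sigma_1=\frac12$. Then $\mathsf{tv}\le\delta$ and $Q$ changes by $\frac14$. Claim (i) follows from (18).

For (ii), fix $a$ with $\gamma_a<\gamma'$ and let $J$ grow. By (17), $C_T\ge c\,\theta^{-(\gamma'-\gamma_a)(T-1)}$.

For (iii), use the parameters of (18) with $\bar\sigma_1=0$, no constraints and no linear term. Then $u^\star=0$. Let $\rho_i$ be the unit vector representing the functional $y$ on the two rare scenarios, and zero elsewhere. The policy with this residual has spine inputs $\xi/(1+\omega\chi)$. Its first input is $\asymp\delta Y\asymp\delta^{(1+\alpha)/2}$, whereas $\|\rho\|_1^{\alpha'}\|\rho\|_2^{1-\alpha'}\asymp\delta^{(1+\alpha')/2}$. □

## VI. Stochastic methods for the first input

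### A. Minimax rates

An estimator receives the tree, the sets $\mathcal U_t$, and $N$ scenario indices drawn independently from $p$. It may be randomized and may use unlimited computation. We consider two models.

- *Known probabilities* (K). It also receives $p$, and the entire function $f_i$ for each sampled $i$.
- *Unknown probabilities* (U). It receives all the functions $f_i$, but not $p$.

Model K covers every stochastic gradient method that samples from $p$ and evaluates only sampled costs. This includes the method of [1] with its table initialized at zero.

Let $R_{\rm K}$ and $R_{\rm U}$ be the minimax values of the expected error $\mathbb E\|\hat u-u^\star_\bullet\|$. The supremum is over all problems with at most $n$ scenarios, of any horizon and input dimension, that satisfy Assumption 1 and the chosen case of Assumption 2.

**Theorem VI.1.** *Let $\bar\gamma=\min\{\gamma,\frac12\}$. There is $C_0=C_0(\kappa)$ such that, for $N\ge2$ and $C_0\log^2N\le n\le N$,*

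$$\frac c{\log^{5/2}n}\Big(\frac nN\Big)^{\gamma}\le R_{\rm K}\le C\Big(\frac nN\Big)^{\gamma},\qquad\frac c{\log^{5/2}n}\Big(\frac nN\Big)^{\bar\gamma}\le R_{\rm U}\le C\Big(\frac nN\Big)^{\bar\gamma},$$

*except that the last bound has an extra factor $\log(4N/n)$ when $\gamma=\frac12$. The lower bounds hold for linear-quadratic problems with scalar inputs and interval constraints.*

*Proof.* *1) Upper bounds.* In model K, solve (2) on the sampled scenarios, with their true weights. The total variation distance to $p$ is the unsampled mass, whose mean is $\sum_ip_i(1-p_i)^N\le n/N$.

In model U, solve (2) with the empirical frequencies $\hat p$. Here

$$\mathbb E\,\mathsf h^2\le\sum_{p_i>0}\frac{\mathbb E(\hat p_i-p_i)^2}{p_i}\le\frac nN.$$

In both models, Theorem IV.4 and Jensen's inequality give the claim.

*2) Two priors.* We use the usual reduction to testing. Suppose that two priors on problems give observation laws within total variation distance $\frac14$. Suppose also that they place $u^\star_\bullet$, each with probability at least $\frac78$, in two sets at distance $\Delta$. Choosing the set nearer to $\hat u$ is a test, and its average error probability is at least $\frac38$. So under one prior $|\hat u-u^\star_\bullet|\ge\Delta/2$ with probability at least $\frac14$. The minimax error is then at least $\Delta/8$.

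By enlarging $C_0$ we may assume that $n$ is large in terms of $\kappa$. Let $\Pi_\pm$ be the uniform law on vectors in $\{\pm1\}^k$ whose product is $\pm1$, and let $S_k$ denote the sum of $k$ signs. Under either law, any $k-1$ signs are independent and uniform. For any function $\psi$,

$$\mathbb E_{\Pi_+}\psi(S_k)-\mathbb E_{\Pi_-}\psi(S_k)=2\,\mathbb E\Big[\psi(S_k)\prod_{j\le k}\sigma_j\Big],$$

where the signs on the right are independent and uniform. Averaging out one sign there replaces $\psi$ by $\mathsf D\psi(x)=\frac12(\psi(x+1)-\psi(x-1))$.

For $\psi(x)=x_+^2$, the function $\mathsf D^3\psi$ equals $\frac18,\frac68,\frac18$ at $-2,0,2$ and vanishes at the other even integers. For $\psi(x)=x_+$, the function $\mathsf D^2\psi$ equals $\frac12$ at $0$ and vanishes at the other even integers. The central binomial probability is the largest one, so

$$\big|\mathbb E_{\Pi_+}(S_k)_+^2-\mathbb E_{\Pi_-}(S_k)_+^2\big|\ge\mathbb P(S_{k-3}=0)\ge ck^{-1/2}\qquad(k\text{ odd}),\tag{19}$$

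$$\big|\mathbb E_{\Pi_+}(S_k)_+-\mathbb E_{\Pi_-}(S_k)_+\big|=\mathbb P(S_{k-2}=0)\ge ck^{-1/2}\qquad(k\text{ even}).\tag{20}$$

*3) The exponent $\gamma$.* Let $k$ be the least odd integer with $k\ge\log_2n$, and let $M=\lfloor n/(2k)\rfloor$. Use the tree of §V with $k$ equally likely leaves on each rare branch. Choose the parameters as in (18), with $\delta_0=c_1Mk/N$ for a small $c_1=c_1(\kappa)\le\frac14$. Then $\delta_0\asymp n/N$, and the tree has $J+1+Mk\le n$ scenarios if $C_0$ is large.

The two priors draw the signs of the branches independently, all from $\Pi_+$ or all from $\Pi_-$. The tree, the probabilities and the constraints do not depend on the signs.

A rare leaf has probability at most $1/(4N)$. So the probability that some rare branch has all its leaves sampled is at most $MN^k(4N)^{-k}\le1/n$. Outside this event the observations have the same law under both priors.

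By (19), the two means of $Q$ differ by at least $ck^{-5/2}$. The variance of $Q$ is at most $1/M$, which is $o(k^{-5})$. By Chebyshev's inequality and (18), Step 2 applies with $\Delta=c(n/N)^\gamma k^{-5/2}$. This proves the lower bound for $R_{\rm K}$.

Now merge the leaves of equal sign on each rare branch. The first input is unchanged, the costs no longer depend on the draw from the prior, and only the probabilities do. A sample from the merged tree can be computed from the observations of model K. Hence the same lower bound holds for $R_{\rm U}$.

*4) The exponent $\frac12$ in model U.* Take $T=2$, with $M=\lfloor n/2\rfloor$ equally likely nodes at stage one. Node $j$ has an input $v\ge0$ and two leaves $\sigma=\pm1$, of conditional probabilities $(1+\sigma\bar\sigma_j)/2$.

Let $k$ be the least even integer with $k\ge\log_2n$, and let $\eta=\sqrt{M/N}\le1$. Under the two priors, the $\bar\sigma_j$ are independent copies of $\eta S_k/k$, with $S_k$ drawn from $\Pi_+$ or from $\Pi_-$. The cost of a leaf is

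$$\tfrac12(u_0^2+v^2)+\tfrac\omega2(v-u_0-\sigma)^2+\lambda u_0,\qquad\lambda=\tfrac{\omega^2}{1+\omega}\,\mathbb E_{\Pi_+}(\bar\sigma_j)_+.$$

After eliminating the inputs $v$, the first input is the zero of

$$\Gamma(x)=x+\lambda+\frac\omega M\sum_j\Big(x+\bar\sigma_j-\tfrac\omega{1+\omega}(x+\bar\sigma_j)_+\Big).$$

The slopes of $\Gamma$ lie in $[1,1+\omega]$, so $|u^\star_\bullet|\asymp|\Gamma(0)|$. The mean of $\Gamma(0)$ is zero under the first prior. By (20), it has absolute value at least $c\eta k^{-3/2}$ under the second. Its standard deviation is at most $C\eta/\sqrt M$ under both. The first inputs are thus separated as in Step 2, with $\Delta=c\eta k^{-3/2}$.

To compare the observations, condition on the sampled stage-one nodes, and let node $j$ occur $N_j$ times. The two laws of its observed signs have densities with respect to the uniform law on $\{\pm1\}^{N_j}$. Their Fourier–Walsh coefficients of order $e$ are $\mathbb E_{\Pi_\pm}\bar\sigma_j^{\,e}$. These agree for $e<k$ and are bounded by $\eta^e$. By Cauchy–Schwarz and Parseval's identity, the total variation distance $\mathsf{tv}_j$ between the two laws satisfies

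$$\mathbb E\,\mathsf{tv}_j^2\le\sum_{e\ge k}\mathbb E\binom{N_j}e\eta^{2e}\le\sum_{e\ge k}\frac{(N\eta^2/M)^e}{e!}\le\frac2{k!}.$$

The full observation laws are therefore within distance $M\sqrt{2/k!}$, which is below $\frac14$ for large $n$.

Finally, all optimal inputs are bounded by a constant $C$. Multiply $\sigma$ and $\lambda$ in the costs by a small constant $c_0$, and intersect the input sets with $[-Cc_0,Cc_0]$. This scales the solution by $c_0$ and ensures both cases of Assumption 2. We obtain $R_{\rm U}\ge c\sqrt{n/N}\,k^{-3/2}$, which together with Step 3 completes the proof. □

The loss of the Monte Carlo rate requires neither constraints nor a large tree.

**Corollary VI.2.** *In model U, for $N\ge2$, every estimator has expected error at least $cN^{-\alpha}$ on some unconstrained linear-quadratic problem that satisfies Assumptions 1 and 2(a) and has one input, two states, and at most $C\log^2N$ stages and scenarios. The exponent $\alpha$ is below $\frac12$ exactly when $\kappa>7+4\sqrt3$.*

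*Proof.* Apply Theorem V.2(i) with $\delta_0=c_1/N$ for a small $c_1\le\frac14$. The two sample laws are within distance $\frac14$, so Step 2 applies. For $\kappa>1$, the equation $\alpha=\frac12$ means $\sqrt\kappa=2+\sqrt3$. □

### B. Comparison with the whole policy

Under Assumption 2(b), the policy cannot be estimated faster than $\sqrt{n/N}$ in root mean square, even in model K. To see this, take $T=2$, $\mathcal U_0=\{0\}$ and $\mathcal U_1=[-\frac12,\frac12]$. Give $n-1$ scenarios probability $1/(2N)$ each, their own stage-one node, and the cost $\frac12(u_0^2+v^2)\pm\frac12v$ with independent uniform signs. One more scenario carries the remaining mass.

Each of the $n-1$ scenarios is missed with probability at least $\frac12$. So every estimator has $\mathbb E\sum_ip_i\|\hat u_{[i]}-u^\star_{[i]}\|^2\ge(n-1)/(16N)$. By Theorem VI.1, the first input improves on this rate by the factor $(n/N)^{\alpha/2}$.

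### C. One gradient per sample

The exponent of model K is attained by a simple aggregated gradient method.

---

**Algorithm I** Aggregated gradients on the likely scenarios

INITIALIZE: $E=\lceil\kappa\log N\rceil$; $B=\lfloor N/E\rfloor$; $S=\{i:p_i\ge3\log N/B\}$; $u=0$. If $S$ is empty, return $0$.

Repeat $E$ times:

1. Draw $B$ scenarios from $p$. For each drawn $i\in S$, store $g_i=\nabla f_i(u_{[i]})$.
2. If some $i\in S$ was not drawn in Step 1, return $0$.
3. At each decision node $\nu$ on a scenario of $S$, with stage $t$, replace $u_\nu$ by the projection onto $\mathcal U_t$ of $u_\nu-\frac1\kappa\mathbb E[g_{i,t}\mid\nu,\ i\in S]$.

Return $u_\bullet$.

---

**Proposition VI.3.** *Under the hypotheses of Theorem VI.1, Algorithm I uses at most $N$ samples and at most one gradient per sample. Its expected error is at most $C(n\log^2N/N)^\gamma$.*

*Proof.* By (7) with $u=0$, returning $0$ incurs an error of at most $1$. The mass outside $S$ is at most $Cn\log^2N/N$, which settles the case of empty $S$. The probability of returning in Step 2 is at most $EnN^{-3}\le1/N$.

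Otherwise, let $p'$ be $p$ conditioned on $S$. The method performs $E$ exact projected gradient steps on $F_{p'}$ in the norm $(\sum_ip'_i\|u_{[i]}\|^2)^{1/2}$. In this norm $F_{p'}$ is $1$-strongly convex and $\kappa$-smooth, and the initial error is at most $1$ by (7). Hence $\|u_\bullet-u^\star_\bullet(p')\|\le(1-1/\kappa)^E\le1/N$. Theorem IV.4 bounds the remaining distance to $u^\star_\bullet(p)$. □

## VII. Concluding remarks

For smooth, strongly convex scenario costs with input constraints, the number $\alpha=2\sqrt\kappa/(1+\kappa)$ determines the worst-case influence of unlikely scenarios on the first input. It gives the best horizon-free exponents for pruning a tree, for the residual test (9), and for sampling.

The sampling lower bounds are minimax statements. The probabilities in the hard problems depend on $N$, and the horizon may grow like $\log^2N$. A fixed problem can converge faster, and so can a method that chooses its scenarios instead of drawing them from $p$. We do not claim that the algorithm of [1] attains the rate of Algorithm I.

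The stability bound (11) is tight up to a constant depending on $\kappa$, while Theorem VI.1 leaves a logarithmic gap. Hard state constraints are not covered, because the proof of (4) needs a feasible set that is a product over the nodes.
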